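\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\B{\mathbb{B}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\cA{\mathcal{A}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cV{\mathcal{V}}
\def\sH{\mathsf{H}}
\def\ri{\mathrm{i}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\vol{\mathrm{vol}}
\def\err{\mathrm{err}}
\def\dist{\mathrm{dist}}
\def\Tr{\mathrm{Tr}}
\def\Re{\mathrm{Re}\,}
\def\bra{\langle}
\def\ket{\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Conditional number variances of the Heisenberg family
of determinantal point processes and the sharp rate of Ginibre rigidity}
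\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Heisenberg family of determinantal point processes on $\C^D$ is
hyperuniform of Class I. We study the number variance which remains in a
window after the configuration in a surrounding shell of thickness $L$ has
been observed. This is the least mean square error among all predictors,
linear or not. For every $D$ and every bounded open set $\Lambda$ with
$C^2$ boundary, we prove that for the window $R\Lambda$ it is asymptotic to
$|\partial\Lambda|R^{2D-1}/(4\pi^DL)$ when $1\ll L\ll R$, and that the
conditional fluctuations are asymptotically Gaussian. For balls of radius
$R\ge1$, a lower bound of order $R^{2D-1}/L$ holds for all $L\ge1$.
For $D=1$, the Ginibre process, we also obtain sharp results for thick
shells. Given the configuration in a large dilate of a smooth, bounded,
multiply connected domain, the numbers of points in its holes asymptotically
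follow a discrete Gaussian law whose quadratic form is a conformal invariant.
For a fixed bounded window with non-empty interior, the least error is of
exact order $L^{-1/4}(\log L)^{-1/2}$. This is the sharp rate in the rigidity
theorem of Ghosh and Peres. We do not decide whether the processes with
$D\ge2$ are number rigid.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our base space is $\C^D\simeq\R^{2D}$, $D\in\N:=\{1,2,\dots\}$, with the
Lebesgue measure $dx$. A point process on it is a random, locally finite sum
$\Xi=\sum_i\delta_{X_i}$. We write $\Xi(\Lambda)$ for the number of points in
a window $\Lambda$, $\Xi_O$ for the restriction of $\Xi$ to a set $O$, and
$\bra\Xi,h\ket:=\sum_ih(X_i)$. The open ball of radius $R$ about the origin
is $\B_R$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that
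$f/g$ stays between two positive constants.

Throughout the paper $\Xi$ is a member of the \textit{Heisenberg family}.
That is, it is the determinantal point process (DPP) with kernel
$e^{x\cdot\overline y}$ and reference measure $\pi^{-D}e^{-|x|^2}dx$.
The case $D=1$ is the Ginibre DPP. Matsui, Katori and Shirai \cite{MKS21}
proved that $\bE[\Xi(\B_R)]=R^{2D}/D!$ and
\begin{equation}
\frac{\var[\Xi(\B_R)]}{\bE[\Xi(\B_R)]}=\varrho(2R^2),\qquad
\varrho(z):=e^{-z}\sum_{n=0}^{D-1}[I_n(z)+I_{n+1}(z)],
\label{eqn:MKS}
\end{equation}
where $I_n$ is the modified Bessel function. This ratio is asymptotic to
$D/(\sqrt\pi R)$. The variance is therefore of surface order, which is
Class I hyperuniformity in the terminology of \cite{Tor18}.

One of the main reasons to study hyperuniformity is its connection with
\textit{rigidity} \cite{GL17}. Ghosh and Peres \cite{GP17} showed that for
$D=1$ the number of points in a bounded window is a measurable function of
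the configuration outside it. Their method is linear prediction. Let $O$ be a
bounded set disjoint from $\Lambda$, and let $h$ be a function equal to $1$ on
$\Lambda$ and to $0$ off $\Lambda\cup O$. Then
\begin{equation}
Y_h:=\pi^{-D}\int h\,dx-\bra\Xi_O,h\ket
\label{eqn:Y}
\end{equation}
depends only on $\Xi_O$, and $\bE[(\Xi(\Lambda)-Y_h)^2]=\var[\bra\Xi,h\ket]$.
Linear predictors are governed by the structure factor and are well
understood \cite{BDQ18,LR24}. However, they give only upper bounds on the
error of prediction, and these can be far from the truth. For instance,
$\Z^3$ perturbed by small independent Gaussian vectors is number rigid
\cite{PS14}, although its structure factor vanishes only quadratically,
which is too slow for linear rigidity. In this paper we prove bounds which
hold for \textit{all} predictors.

\begin{df}
For a bounded Borel set $\Lambda\subset\C^D$ and $L>0$, let
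$O_L(\Lambda):=\{x\notin\Lambda:\dist(x,\Lambda)<L\}$. The conditional number
variance and the error probability are
\begin{align*}
V(\Lambda,L)&:=\bE\big[\var[\Xi(\Lambda)\mid\Xi_{O_L(\Lambda)}]\big]
=\inf_G\bE[(\Xi(\Lambda)-G)^2],\\
\err(\Lambda,L)&:=\inf_G\bP[\Xi(\Lambda)\ne G],
\end{align*}
where $G$ runs over all real measurable functions of $\Xi_{O_L(\Lambda)}$.
\end{df}

Number rigidity of the window $\Lambda$ means that $V(\Lambda,L)\to0$ as
$L\to\infty$. We begin with a conditional counterpart of (\ref{eqn:MKS}).

\begin{prop}
\label{thm:ball}
For each $D\in\N$ there is $C_D<\infty$ such that, for all $R\ge1$ and $L>0$,
\begin{equation}
\frac{R^{2D-1}}{(D-1)!}\,
\frac{e^{-2R^2}\sum_{n>D}I_n(2R^2)}{L+C_D\sqrt{\log(2+L)}}
\le V(\B_R,L)\le
\frac1{2(D-1)!}\left(\int_R^{R+L}\frac{ds}{s^{2D-1}}\right)^{-1}.
\label{eqn:ball}
\end{equation}
\end{prop}

\begin{rem}
The factor $e^{-2R^2}\sum_{n>D}I_n(2R^2)$ tends to $1/2$ as $R\to\infty$.
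Hence $V(\B_R,L)\asymp R^{2D-1}/L$ for $1\le L\le R$. If $D\ge2$, observation
up to twice the radius leaves a variance of order $R^{2D-2}$. The variance
diverges with $R$ as long as $L=o(R^{2D-1})$.
\end{rem}

For thin shells the two bounds agree asymptotically, and the result extends
to general windows. We write $|\partial\Lambda|$ for the surface area.

\begin{thm}
\label{thm:thin}
Let $D\in\N$, and let $\Lambda\subset\C^D$ be a non-empty bounded open set
with $C^2$ boundary. Put $N:=\Xi(R\Lambda)$, $O:=O_L(R\Lambda)$ and
\[
V_*:=\frac{|\partial\Lambda|\,R^{2D-1}}{4\pi^DL}.
\]
As $R,L\to\infty$ with $L/R\to0$, the following hold.
\begin{itemize}
\item[\rm(i)] $\var[N\mid\Xi_O]/V_*\to1$ in $L^1(\bP)$.
In particular, $V(R\Lambda,L)\sim V_*$.
\item[\rm(ii)] For each fixed $\theta\in\R$,
\[
\frac1{V_*}\log\bE\big[e^{\theta(N-\bE[N\mid\Xi_O])}\,\big|\,\Xi_O\big]
\to\frac{\theta^2}2\quad\mbox{in $L^1(\bP)$}.
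\]
\item[\rm(iii)] For $h(x):=\max\{1-\dist(x,R\Lambda)/L,\,0\}$ we have
$\bE[(N-Y_h)^2]\sim V_*$. The conditional law of $(N-Y_h)/\sqrt{V_*}$ given
$\Xi_O$ converges weakly, in probability, to the standard normal law.
\end{itemize}
\end{thm}

\begin{rem}
In this regime nonlinear predictors give no gain at leading order.
For balls, (i) reads $V(\B_R,L)/\bE[\Xi(\B_R)]\sim D/(2RL)$. Thus the
observation replaces the coefficient $D/\sqrt\pi$ of \cite{MKS21} by $D/(2L)$.
\end{rem}

For the Ginibre DPP we also treat thick shells. Let $\Omega\subset\C$ be a
bounded domain whose boundary consists of $m+1\ge2$ disjoint smooth Jordan
curves. Let $\Lambda_1,\dots,\Lambda_m$ be the bounded components of
$\C\setminus\Omega$. Let $h_j$ be the continuous function on $\C$ which is
harmonic in $\Omega$, equals $1$ on $\Lambda_j$, and vanishes off
$\Omega\cup\Lambda_j$. The positive definite matrix
\[
\kappa=(\kappa_{jk})_{j,k=1}^m,\qquad
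\kappa_{jk}:=\frac1{4\pi}\int\nabla h_j\cdot\nabla h_k\,dx,
\]
is a conformal invariant of $\Omega$ with its labeled boundary curves.
For $y\in\R^m$, let $q_y$ be the probability on $\Z^m$ with
\[
q_y(n)\propto\exp\{-\tfrac12(n-y)\cdot\kappa^{-1}(n-y)\}.
\]

\begin{thm}
\label{thm:theta}
Let $D=1$ and $O:=R\Omega$. Put $N:=(\Xi(R\Lambda_j))_{j=1}^m$ and
$Y:=(Y_{h_j(\cdot/R)})_{j=1}^m$. Then
\begin{equation}
\lim_{R\to\infty}\bE\sum_{n\in\Z^m}\big|\bP[N=n\mid\Xi_O]-q_Y(n)\big|=0.
\label{eqn:theta}
\end{equation}
If $m=1$ and
$\vartheta(y):=(2\pi\kappa)^{-1/2}\sum_{n\in\Z}e^{-(n-y)^2/(2\kappa)}$, then
\begin{equation}
\lim_{R\to\infty}\bE\big[\var[N\mid\Xi_O]\big]
=\kappa-\kappa^2\int_0^1\frac{\vartheta'(y)^2}{\vartheta(y)}\,dy.
\label{eqn:thetavar}
\end{equation}
\end{thm}

\begin{rem}
For the annulus $\{1<|x|<\lambda\}$ we have $\kappa=1/(2\log\lambda)$.
The first term of (\ref{eqn:thetavar}) is the limiting error of $Y$, and the
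second is the gain from knowing that $N$ is an integer. By (\ref{eqn:theta}),
the rest of the observation is asymptotically useless. Discrete Gaussian laws
with deterministic centers are known for planar Coulomb gases whose droplet
has a gap \cite{ACC22}. Here the gap is created by conditioning, and the
center is random.
\end{rem}

Our last theorem gives the exact order of the error in the rigidity theorem
of \cite{GP17}.

\begin{thm}
\label{thm:rate}
Let $D=1$ and $R_0>0$. For all $L\ge R\ge R_0$,
\begin{equation}
V(\B_R,L)\asymp\err(\B_R,L)\asymp
\frac{(R/L)^{1/4}}{\sqrt{\log(1+L/R)}},
\label{eqn:rate}
\end{equation}
with constants depending only on $R_0$. For every fixed bounded Borel set
$\Lambda\subset\C$ with non-empty interior,
\begin{equation}
V(\Lambda,L)\asymp\err(\Lambda,L)\asymp L^{-1/4}(\log L)^{-1/2}
\quad\mbox{as $L\to\infty$}.
\label{eqn:rate2}
\end{equation}
\end{thm}

\begin{rem}
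The upper bounds in (\ref{eqn:ball}) and (\ref{eqn:rate}) come from the
predictor of \cite{GP17}, which in the second case is rounded to the nearest
integer. The main new points are the lower bounds and the conditional laws.
We rely on the theory of conditional kernels \cite{Lyo03,ST03,BQS21}.
For $D=1$ we use the fact that multiplication by $x$ shifts the monomial
basis, which also underlies the Palm dichotomy of Osada and Shirai
\cite{OS16}. In physics, the entanglement left by a partial measurement of a
fermionic ground state is a closely related quantity. It has been studied by
numerical and field theoretic methods \cite{CWG24,KV25}.
\end{rem}

\begin{rem}
For $D\ge2$ and fixed $R$, the lower bound in (\ref{eqn:ball}) tends to zero
as $L\to\infty$, while the upper bound does not. Thus our results do not
settle number rigidity for $D\ge2$. Nor do they give the leading constant for
$D\ge2$ when $L\asymp R$.
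\end{rem}

Section \ref{sec:prelim} collects facts on linear statistics and conditional
kernels. Section \ref{sec:cond} contains the two exact identities on which
the proofs rest: a virial identity for every $D$, and a shift identity for
$D=1$. The main results are proved in Section \ref{sec:proofs}. Appendix
\ref{sec:app} proves a lemma on harmonic test functions by means of Slater
determinants.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Kernel and linear statistics}

With respect to $dx$, the correlation kernel of $\Xi$ is
\[
K(x,y):=\pi^{-D}e^{x\cdot\overline y-(|x|^2+|y|^2)/2}.
\]
It is the kernel of the orthogonal projection $P$ of $L^2(\C^D)$ onto the
space $\cH$ of square integrable functions of the form $F(x)e^{-|x|^2/2}$
with $F$ entire. Put
\[
k_y:=K(\cdot,y),\qquad g(x,y):=|K(x,y)|^2=\pi^{-2D}e^{-|x-y|^2}.
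\]
The real inner product is $(x|y):=\Re(x\cdot\overline y)$. For $a,b\in\C^D$,
\begin{equation}
\int g(x,y)(y-x)\,dy=0,\qquad
\int g(x,y)(a|y-x)(b|y-x)\,dy=\frac{(a|b)}{2\pi^D}.
\label{eqn:moments}
\end{equation}
We write $\widetilde Z:=Z-\bE[Z]$ for a centered random variable and
$\|\cdot\|_2$ for the Hilbert--Schmidt norm. The letters $c,C$ denote positive
constants which may change from line to line. In double integrals we often
omit the arguments $(x,y)$ and the measure $dx\,dy$.

The structure factor of $\Xi$ is $1-e^{-|k|^2/4}$ \cite{MKS21}, which is at
most $|k|^2/4$. Hence, for real Lipschitz $h$ of compact support,
\begin{equation}
\var[\bra\Xi,h\ket]=\|(1-P)hP\|_2^2\le
\sigma_h^2:=\frac1{4\pi^D}\int|\nabla h|^2dx.
\label{eqn:H1}
\end{equation}
If $D=1$ and $R\to\infty$, the variance of $\bra\Xi,h(\cdot/R)\ket$ tends to
$\sigma_h^2$, and the centered variable converges in law to the normal law
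with mean $0$ and variance $\sigma_h^2$ \cite{RV07}.

We also use the Berry--Esseen theorem. If a sum of independent variables has
variance $s^2$, and their absolute third central moments add up to $\mu$, then
its distribution function is uniformly within $C\mu/s^3$ of the normal one
with the same mean and variance.

\subsection{Conditional kernels}

Let $A$ and $O$ be disjoint bounded Borel sets. Put $U:=\C^D\setminus O$ and
$A':=U\setminus A$. For $\theta\in\R$ let $w:=e^\theta1_A+1_{A'}$. The operator
$T:=P(1-w)P$ on $\cH$ is of trace class. Since $1-T=PwP$ is injective, it is
invertible. The space $\cH$ with the norm $(\int w|f|^2)^{1/2}$ has the
reproducing kernel
\[
J(x,y):=\big((1-T)^{-1}k_y\big)(x).
\]
Let $X$ be the finite set of points of $\Xi_O$. In matrix notation, define
\begin{equation}
K_\theta(x,y):=\sqrt{w(x)w(y)}\,
\big[J(x,y)-J(x,X)J(X,X)^{-1}J(X,y)\big],\quad x,y\in U.
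\label{eqn:Ktheta}
\end{equation}
This is the reproducing kernel of the closed subspace
\begin{equation}
\{\sqrt w\,f:\ f\in\cH,\ f=0\mbox{ on }X\}\subset L^2(U).
\label{eqn:range}
\end{equation}
Let $P_\theta$ be the projection onto this subspace, and put
\[
g_\theta:=|K_\theta|^2,\qquad \cV_\theta:=\iint_{A\times A'}g_\theta.
\]
We have $(1-T)^{-1}=1+T+T(1-T)^{-1}T$, and $|k_x|\le Ce^{-|x|^2/4}$ on the
bounded set $A\cup O$. Hence, for fixed $A$, $O$, $\theta$ and $X$,
\begin{equation}
|K_\theta(x,y)-K(x,y)|\le Ce^{-(|x|^2+|y|^2)/4},\quad x,y\in U.
\label{eqn:decay}
\end{equation}
This bound will be used only to justify absolute convergence.

The next lemma is known \cite{Lyo03,ST03,Buf12,BQS21}. We include a short
proof.

\begin{lem}
\label{thm:kernel}
{\rm(i)} The conditional law of $\Xi_U$ given $\Xi_O$, reweighted by
$e^{\theta\Xi(A)}$ and normalized, is the DPP with kernel $K_\theta$.
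In particular,
\begin{equation}
\frac{d^2}{d\theta^2}\log\bE[e^{\theta\Xi(A)}\mid\Xi_O]=\cV_\theta,
\qquad\var[\Xi(A)\mid\Xi_O]=\cV_0.
\label{eqn:second}
\end{equation}
{\rm(ii)} $\bE[K_0(x,y)]=K(x,y)$ for $x,y\in U$.
\end{lem}

\begin{proof}
For bounded $f$ of compact support,
\[
\bE\prod_i(w+f)(X_i)=\det(1-T+PfP)
=\det(1-T)\sum_{n\ge0}\frac1{n!}\int\det[J(x_i,x_j)]\prod_{i=1}^nf(x_i)\,dx_i.
\]
Take $f=f_1+wf_2$, with $f_1$ supported in $O$ and $f_2$ in $U$. The left side
is the expectation of $e^{\theta\Xi(A)}\prod_{\Xi_O}f_1\prod_{\Xi_U}(1+f_2)$.
By taking Schur complements, the right side becomes
\[
\det(1-T)\sum_{n\ge0}\frac1{n!}\int_{O^n}\det J(X,X)\,
\det(1+P_\theta f_2P_\theta)\prod_{x\in X}f_1(x)\,dX.
\]
This proves the first assertion. Then (\ref{eqn:second}) is the variance
formula for a projection kernel.

For $\theta=0$ we have also shown that $X$ has the Janossy densities
$\det(1-T)\det J(X,X)$. Fredholm's formula for the first minor gives
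\[
\sum_{n\ge0}\frac1{n!}\int_{O^n}
\det\begin{pmatrix}J(x,y)&J(x,X)\\J(X,y)&J(X,X)\end{pmatrix}dX
=\det(1+JT)\,\big((1+JT)^{-1}Jk_y\big)(x),
\]
where $J$ also denotes the operator $(1-T)^{-1}$. Since $1+JT=J$, the right
side equals $K(x,y)/\det(1-T)$. This proves (ii).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conditional Number Variances}\label{sec:cond}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{General formulas}

Whatever has been observed, the measure $g_\theta(x,y)dy$ has barycenter $x$.
This forces a definite amount of mass to pass from $A$ to $A'$ across the
observed region.

\begin{prop}[Virial identity]
\label{thm:virial}
For every $X$ and $\theta$,
\begin{equation}
\int_Ug_\theta(x,y)(y-x)\,dy=0,\quad x\in U.
\label{eqn:bary}
\end{equation}
Consequently, for every bounded measurable $\xi:A\to\C^D$,
\begin{equation}
\iint_{A\times A'}g_\theta\,(\xi(x)|y-x)
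=\frac12\iint_{A\times A}g_\theta\,(\xi(x)-\xi(y)|x-y).
\label{eqn:virial}
\end{equation}
\end{prop}

\begin{proof}
Fix $x\in U$ and a complex coordinate $\ell$. Multiplication by a polynomial
preserves analyticity and vanishing on $X$. Hence, by (\ref{eqn:decay}), the
function $y\mapsto(y^{(\ell)}-x^{(\ell)})K_\theta(y,x)$ belongs to
(\ref{eqn:range}). It vanishes at $x$, so the reproducing property at $x$
gives the $\ell$-th component of (\ref{eqn:bary}). Now take the inner product
of (\ref{eqn:bary}) with $\xi(x)$, integrate over $x\in A$, and symmetrize the
part over $A\times A$.
\end{proof}

Next we show that conditioning changes the kernel appreciably only near $O$.
Put $d(x):=\dist(x,O)$.

\begin{lem}
\label{thm:local}
Assume that $|x-y|\ge\max\{d(x),d(y)\}$ for all $x\in A$ and $y\in A'$.
Let $\theta$ range over a bounded interval. Then, for $t\ge0$,
\begin{align}
\bE\iint_{A\times A'}g_\theta\,(d(x)+d(y))
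&\le2t\,\bE[\cV_\theta]+C\int_{\{d>t\}}d(x)e^{-d(x)^2/2}dx,
\label{eqn:over}\\
\bE\iint_{U\times U}|g_\theta-g|\,|x-y|^2
&\le C\int_{\C^D}e^{-d(x)^2/4}dx.
\label{eqn:sumrule}
\end{align}
The constant $C$ depends only on $D$ and the interval.
\end{lem}

\begin{proof}
Let $U_x:=A'$ for $x\in A$ and $U_x:=A$ for $x\in A'$. We claim that, for
almost every $x\in U$,
\begin{equation}
\bE\int_U|K_\theta(x,y)-K(x,y)|^2dy\le Ce^{-d(x)^2/2},\qquad
\bE\int_{U_x}g_\theta(x,y)\,dy\le Ce^{-d(x)^2/2}.
\label{eqn:rows}
\end{equation}
The second bound follows from the first, because
$g_\theta\le2g+2|K_\theta-K|^2$ and $\dist(x,U_x)\ge d(x)$.
For $\theta=0$, Lemma \ref{thm:kernel} (ii) and the projection property show
that the first expectation equals
\[
\bE[K_0(x,x)]-\int_Ug(x,y)\,dy=\int_Og(x,y)\,dy\le Ce^{-d(x)^2/2}.
\]
For general $\theta$, let $\omega$ be multiplication by $\sqrt w$ on $L^2(U)$.
It maps the range of $P_0$ onto that of $P_\theta$. Thus
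$(1-P_\theta)\omega P_0=0$ and $P_\theta\omega^{-1}(1-P_0)=0$, and so
\[
P_\theta-P_0=P_\theta[\omega^{-1},P_0]\omega
-(1-P_\theta)[P_0,\omega]\omega^{-1}.
\]
Both commutators are scalar multiples of $[P_0,1_A]$. The column of its kernel
at $x$ has squared norm $\int_{U_x}g_0(x,y)dy$. Hence
$\int_U|K_\theta-K_0|^2dy\le C\int_{U_x}g_0\,dy$. This proves
(\ref{eqn:rows}). Since $d\le t+d1_{\{d>t\}}$, (\ref{eqn:over}) follows.

To prove (\ref{eqn:sumrule}), we first compute the integral without the
absolute value. By symmetry, (\ref{eqn:bary}) and (\ref{eqn:moments}),
\begin{align*}
\iint_{U\times U}(g_\theta-g)|x-y|^2
&=2\iint_{U\times U}(g_\theta-g)(x|x-y)=2\iint_{U\times O}g\,(x|x-y)\\
&=\frac{2D}{\pi^D}\vol(O)-\iint_{O\times O}g\,|x-y|^2\le C\,\vol(O).
\end{align*}
The negative part of $g_\theta-g$ is at most $2|K||K_\theta-K|$. By the
Cauchy--Schwarz inequality and (\ref{eqn:rows}),
\[
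\bE\iint_{U\times U}|K||K_\theta-K|\,|x-y|^2\le C\int_Ue^{-d(x)^2/4}dx.
\]
Since $d=0$ on $O$, the last two displays give (\ref{eqn:sumrule}).
\end{proof}

The assumption of the lemma holds if $A$ is open and $O=O_L(A)$, since every
segment from $A$ to $A'$ then meets $O$.

\subsection{Ginibre DPP observed in an annulus}\label{sec:annulus}

In this subsection $D=1$, $L\ge R\ge R_0>0$, and constants depend only on
$R_0$. Let $A=\B_R$, $O=O_L(\B_R)$ and $N=\Xi(A)$. Put
\[
a:=R^2,\quad b:=(R+L)^2,\quad\sigma^2:=\log\frac ba,\quad
v(t):=\log\frac{\min\{\max\{t,a\},b\}}b .
\]
Let $S:=\sum_iv(|X_i|^2)$. If $h(x):=-v(|x|^2)/\sigma^2$, then
\begin{equation}
\widetilde S=\sigma^2(Y_h-N).
\label{eqn:SY}
\end{equation}
Let $\Gamma_n$, $n\in\N$, be independent variables with densities
$t^{n-1}e^{-t}/(n-1)!$. Let $\alpha_n,\beta_n,\gamma_n$ be the probabilities
that $\Gamma_n$ lies in $[0,a)$, $[a,b)$, $[b,\infty)$, respectively. Define
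\[
\lambda_n(t):=
\begin{cases}
\log(\alpha_{n+1}/\alpha_n),&t<a,\\
\log(t/n),&a\le t<b,\\
\log(\gamma_{n+1}/\gamma_n),&t\ge b.
\end{cases}
\]
Then, almost surely,
\begin{equation}
e^{\lambda_n(\Gamma_n)}=\bE[\Gamma_n/n\mid v(\Gamma_n)].
\label{eqn:condexp}
\end{equation}

\begin{prop}[Shift identity]
\label{thm:shift}
On an extension of the probability space there are an event $E$ with
$\bP[E]=\alpha_1=1-e^{-a}$ and a random variable $\cL$ such that
\begin{equation}
\bE[F(N,\Xi_O)1_E]=\alpha_1\bE[F(N+1,\Xi_O)e^{\cL}]
\label{eqn:shift}
\end{equation}
for every measurable $F\ge0$. The pair $(S,\cL)$ has the law of
$(\sum_nv(\Gamma_n),\sum_n\lambda_n(\Gamma_n))$, and $\bE[e^{\cL}]=1$.
\end{prop}

\begin{proof}
The functions $\varphi_n(x):=x^{n-1}e^{-|x|^2/2}/\sqrt{\pi(n-1)!}$, $n\in\N$,
form an orthonormal basis of $\cH$. They are also orthogonal on each of $A$,
$O$, $A'$, with squared norms $\alpha_n$, $\beta_n$, $\gamma_n$. Hence, for
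$z\in\C$ and bounded $f$,
\[
\bE\Big[z^N\prod_{\Xi_O}f\Big]
=\det\Big[(z\alpha_n+\gamma_n)\delta_{nn'}
+\int_Of\,\overline{\varphi_n}\varphi_{n'}\,dx\Big]_{n,n'\in\N}.
\]
Expand in principal minors of the second matrix and apply Andr\'eief's
identity. We find that $(N,\Xi_O)$ has the law of
$(\#\cA,\sum_{i=1}^k\delta_{x_i})$ in the following model. The sets
$\cA,\cO\subset\N$ are finite and disjoint, $k=\#\cO$, and
$(\cA,\cO,x_1,\dots,x_k)$ has the density
\begin{equation}
\frac1{k!}\prod_{n\in\cA}\alpha_n\prod_{n\notin\cA\cup\cO}\gamma_n\;
\big|\det[\varphi_n(x_i)]_{n\in\cO,\,i\le k}\big|^2,\qquad x_i\in O.
\label{eqn:labels}
\end{equation}

Replace $(\cA,\cO)$ by $(\{1\}\cup(\cA+1),\cO+1)$, keeping the points $x_i$.
This is a bijection onto the event $E:=\{1\in\cA\}$, and it raises $\#\cA$ by
one. Since $\varphi_{n+1}(x)=x\varphi_n(x)/\sqrt n$, it multiplies
(\ref{eqn:labels}) by $\alpha_1e^{\cL}$, where
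\[
\cL:=\sum_{n\in\cA}\log\frac{\alpha_{n+1}}{\alpha_n}
+\sum_{n\notin\cA\cup\cO}\log\frac{\gamma_{n+1}}{\gamma_n}
+\sum_{i=1}^k\log|x_i|^2-\sum_{n\in\cO}\log n.
\]
The infinite sum converges because its tail telescopes. This proves
(\ref{eqn:shift}).

Finally, integrate (\ref{eqn:labels}) over the arguments of the $x_i$, as in
Kostlan \cite{Kos92}. The squared determinant becomes a permanent. Therefore
$\cA$, $\cO$ and $\{|x_i|^2\}$ have the joint law of $\{n:\Gamma_n<a\}$,
$\{n:a\le\Gamma_n<b\}$ and $\{\Gamma_n:a\le\Gamma_n<b\}$. This gives the law of
$(S,\cL)$ and $\bP[E]=\alpha_1$. The choice $F=1$ gives $\bE[e^{\cL}]=1$.
\end{proof}

\begin{lem}
\label{thm:tilt}
Let $Z$ be one of $S$, $-S$, $\cL$, and let $0\le\theta\le2$. Then
\begin{equation}
\log\bE[e^{\theta\widetilde Z}]=\tfrac12\theta^2\sigma^2+\mathrm O(1).
\label{eqn:mgf}
\end{equation}
Under the probability proportional to $e^{\theta Z}\bP$, the variable $Z$ is
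distributed as a sum of independent variables whose absolute third central
moments add up to $\mathrm O(1)$. Its mean is
$\bE[Z]+\theta\sigma^2+\mathrm O(1)$ and its variance is
$\sigma^2+\mathrm O(1)$. Moreover, $\var[\cL-S]\le C/R$.
\end{lem}

\begin{proof}
\textit{Third moments.}
For $Z=\pm S$ put $Z_n:=\pm(v(\Gamma_n)-v(n))$. Then
$|Z_n|\le|\log(\Gamma_n/n)|$ for all $n$. For $n=1,2$ we also have
$e^{|Z_n|}\le C(1+\Gamma_n)$, because $a\ge R_0^2$. It follows that
\begin{equation}
\bE[(1+e^{2Z_n})|Z_n|^3]\le Cn^{-3/2}.
\label{eqn:third}
\end{equation}
For $Z=\cL$ put $Z_n:=\lambda_n(\Gamma_n)$. The function
$\Phi(t):=(t-1-\log t)^{3/2}+(t-1-\log t)^3$ is convex, and
$(1+t^2)|\log t|^3\le C\Phi(t)$. By (\ref{eqn:condexp}) and Jensen's
inequality, the left side of (\ref{eqn:third}) is at most
$C\bE[\Phi(\Gamma_n/n)]\le Cn^{-3/2}$. So (\ref{eqn:third}) holds in all cases,
and $\bE[e^{\theta Z_n}]\ge e^{-2\bE|Z_n|}\ge c$. Reweighting preserves
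independence. This proves the assertion on third moments. In particular, the
third derivative of $\log\bE[e^{\theta Z}]$ is bounded on $[0,2]$.

By Taylor's formula, it remains to prove that
$\var[Z]=\sigma^2+\mathrm O(1)$ and $\var[\cL-S]\le C/R$.

\textit{Variance of $S$.}
By (\ref{eqn:H1}), $\var[S]\le\sigma^2$. Integration by parts gives
$\cov[v(\Gamma_n),\Gamma_n]=\bE[\Gamma_nv'(\Gamma_n)]=\beta_n$, so
$\var[v(\Gamma_n)]\ge\beta_n^2/n$. For $2a\le n\le b/2$, Chebyshev's
inequality gives $\beta_n\ge1-4/n$. Summing over these $n$, we obtain
$\var[S]\ge\sigma^2-C$.

\textit{Comparison of $\cL$ with $S$.}
The variable $\delta_n:=\lambda_n(\Gamma_n)-v(\Gamma_n)+\log(n/b)$ equals
$-r_n1_{\{\Gamma_n<a\}}+r_n'1_{\{\Gamma_n\ge b\}}$, where
\begin{align*}
0\le r_n&:=\log\frac a{\bE[\Gamma_n\mid\Gamma_n<a]}
\le\bE[\log(a/\Gamma_n)\mid\Gamma_n<a],\\
0\le r_n'&:=\log\frac{\bE[\Gamma_n\mid\Gamma_n\ge b]}b
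\le\bE[\Gamma_n/b-1\mid\Gamma_n\ge b].
\end{align*}
Let $\Gamma_n'$ be an independent copy of $\Gamma_n$. Then
\begin{align*}
\var[\delta_n]
&\le2\bE[\log^2(\Gamma_n'/\Gamma_n);\,\Gamma_n<a\le\Gamma_n']
+2b^{-2}\bE[(\Gamma_n-\Gamma_n')^2;\,\Gamma_n'<b\le\Gamma_n]\\
&\le Cn^{-1}\sqrt{\alpha_n(1-\alpha_n)}+Cnb^{-2}\sqrt{\gamma_n(1-\gamma_n)}.
\end{align*}
Chernoff's bound gives $\alpha_n(1-\alpha_n)\le e^{-(\sqrt n-\sqrt a)^2}$, and
likewise for $\gamma_n$ with $b$ in place of $a$. Hence
$\var[\delta_n]\le C\epsilon_n^2/n$, where
\[
\epsilon_n:=e^{-(\sqrt n-\sqrt a)^2/8}+e^{-(\sqrt n-\sqrt b)^2/8}.
\]
Since $\var[v(\Gamma_n)]\le C/n$, we conclude that
\[
\var[\cL-S]+|\cov[\cL-S,S]|\le C\sum_n\epsilon_n/n\le C/R.
\]
This also gives $\var[\cL]=\sigma^2+\mathrm O(1)$.
\end{proof}

\subsection{Harmonic test functions}

The following lemma lets us pass from annuli to general domains. It is proved
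in Appendix \ref{sec:app}.

\begin{lem}
\label{thm:indep}
In the setting of Theorem \ref{thm:theta}, let $\cG$ be the $\sigma$-field
generated by $N$ and $\Xi_O$. Let $u$ be a real Lipschitz function on $\C$ of
compact support, which on $\Omega$ is the real part of a holomorphic function.
Put $Z:=\bra\Xi,u(\cdot/R)\ket$. Then, for every $s\in\R$,
\[
\lim_{R\to\infty}\bE\Big|\bE[e^{\ri s\widetilde Z}\mid\cG]
-e^{-s^2\sigma_u^2/2}\Big|=0.
\]
\end{lem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Main Results}\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Proposition \ref{thm:ball}}

Let $A=\B_R$, $O=O_L(A)$ and $V=V(\B_R,L)=\bE[\cV_0]$. For the upper bound, use
(\ref{eqn:Y}) and (\ref{eqn:H1}) with $h$ continuous, radial, and harmonic in
the shell. The area of the unit sphere is $2\pi^D/(D-1)!$, so $\sigma_h^2$ is
the right side of (\ref{eqn:ball}).

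For the lower bound, take $\theta=0$ and $\xi(x)=x$ in (\ref{eqn:virial}).
Lemma \ref{thm:kernel} (ii) gives $\bE[g_0]\ge g$. So the expectation of the
right side of (\ref{eqn:virial}) is at least
\[
M:=\frac12\iint_{\B_R\times\B_R}g\,|x-y|^2.
\]
By (\ref{eqn:MKS}) and scaling, with $z=2R^2$,
\[
\pi^{-2D}\iint_{\B_R\times\B_R}e^{-s|x-y|^2}
=\frac{R^{2D}}{D!}s^{-D}(1-\varrho(sz)),\quad s>0.
\]
The recurrences $I_n'=I_{n+1}+nI_n/z$ and $I_{n+1}'=I_n-(n+1)I_{n+1}/z$ give
$z\varrho'(z)=-De^{-z}I_D(z)$. Differentiating at $s=1$ and using
$e^z=I_0(z)+2\sum_{n\ge1}I_n(z)$, we obtain
\begin{equation}
M=\frac{R^{2D}}{(D-1)!}\,e^{-2R^2}\sum_{n>D}I_n(2R^2).
\label{eqn:M}
\end{equation}
Since $e^{-z}I_n(z)\to0$ for each $n$ as $z\to\infty$, the last factor tends to
$1/2$. In particular $M\ge cR^{2D}$ for $R\ge1$.

For $x\in A$ and $y\in A'$ we have
$(x|y-x)\le R(|y|-|x|)=R(L+d(x)+d(y))$. Thus (\ref{eqn:over}) gives, for all
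$t\ge0$,
\[
M/R\le(L+2t)V+C(R+L)^{2D-1}e^{-t^2/4}.
\]
Note that $R+L\le R(1+L)$. Choose $t=C'\sqrt{\log(2+L)}$, with $C'=C'(D)$ so
large that the last term is at most $M/(R(2+L))$. Then
\[
V\ge\frac MR\,\frac{1+L}{(2+L)(L+2t)}\ge\frac M{R(L+1+4t)}.
\]
Together with (\ref{eqn:M}) this proves (\ref{eqn:ball}). \qed

\subsection{Proof of Theorem \ref{thm:thin}}

Let $A=R\Lambda$. The signed distance $\rho$ to $\partial\Lambda$, negative
inside, is $C^2$ on $\{|\rho|<3\delta\}$ for some $\delta>0$. Choose a smooth
odd function $\chi$ with $0\le\chi'\le1$, which is the identity on
$[-\delta,\delta]$ and constant on $[2\delta,\infty)$. Put
$\psi(x):=R\chi(\rho(x/R))$. Then $\|\nabla^2\psi\|_\infty\le C/R$, and
$\nabla\psi$ is the outer unit normal on $\partial A$. We may assume
$1\le L\le\delta R$. Then
\begin{equation}
L\le\psi(y)-\psi(x)\le L+d(x)+d(y),\quad x\in A,\ y\in A'.
\label{eqn:psi}
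\end{equation}
We also have $\vol(O)\le CR^{2D-1}L$ and
$\vol\{x\in U:d(x)\le t\}\le CR^{2D-1}(1+t)^{2D}$. Hence
\begin{gather}
\int e^{-d^2/4}dx\le CR^{2D-1}L,\qquad
\iint_{A\times(\C^D\setminus A)}g\,|x-y|^2\le CR^{2D-1},
\label{eqn:vol1}\\
\int_{\{d>t\}}d\,e^{-d^2/2}dx\le CR^{2D-1}e^{-t^2/4}.
\label{eqn:vol2}
\end{gather}

All estimates below are uniform for $\theta$ in a bounded interval. Define
\[
H_\theta:=\iint_{A\times A'}g_\theta\,(\psi(y)-\psi(x)),\qquad
H:=\frac12\iint_{A\times\C^D}g\,(\nabla\psi(x)-\nabla\psi(y)|x-y).
\]
Apply (\ref{eqn:virial}) with $\xi=\nabla\psi$. By Taylor's formula,
\[
|H_\theta-H|\le\frac CR\left[\iint_{U\times U}|g_\theta-g|\,|x-y|^2
+\iint_{A\times(\C^D\setminus A)}g\,|x-y|^2\right].
\]
So (\ref{eqn:sumrule}) and (\ref{eqn:vol1}) give
$\bE|H_\theta-H|\le CR^{2D-2}L=o(R^{2D-1})$. The Hessian of $\chi\circ\rho$ is
uniformly continuous. By (\ref{eqn:moments}) and the divergence theorem,
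\[
H=\int_A\Big(\frac{\Delta\psi(x)}{4\pi^D}+o(R^{-1})\Big)dx
=LV_*+o(R^{2D-1}).
\]
By (\ref{eqn:psi}) we have $L\cV_\theta\le H_\theta$. By (\ref{eqn:psi}),
(\ref{eqn:over}) and (\ref{eqn:vol2}) with $t=\sqrt L$,
\[
\bE[H_\theta-L\cV_\theta]\le2L^{-1/2}\bE[H_\theta]+CR^{2D-1}e^{-L/4}
=o(R^{2D-1}).
\]
Altogether, $\bE|\cV_\theta/V_*-1|\to0$. In view of (\ref{eqn:second}), the
case $\theta=0$ is (i), and integrating twice in $\theta$ gives (ii).

For the function $h$ in (iii), (\ref{eqn:H1}) gives
\[
V(R\Lambda,L)\le\bE[(N-Y_h)^2]\le\frac{\vol(O)}{4\pi^DL^2}\sim V_*.
\]
By (i) and orthogonality, $\bE[(\bE[N\mid\Xi_O]-Y_h)^2]=o(V_*)$. Given $\Xi_O$,
the number $N$ is distributed as a sum of independent Bernoulli variables
\cite{HKPV06}. For such a sum the Berry--Esseen error is at most
$C/\sqrt{\cV_0}$. Since $V_*\to\infty$, (iii) follows from (i). \qed

\subsection{Proof of Theorem \ref{thm:theta}}

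Put $Q:=\kappa^{-1}$, and let $e_1,\dots,e_m$ be the standard basis of $\Z^m$.
Fix $j$. By stationarity we may assume that $\B_\varepsilon\subset\Lambda_j$
and $\overline\Omega\subset\B_{1/\varepsilon}$ for some $\varepsilon\le1/2$.
We apply Section \ref{sec:annulus} to the annulus with radii $\varepsilon R$
and $R/\varepsilon$. Then $\sigma$ does not depend on $R$, and
$S=\bra\Xi,v_0(\cdot/R)\ket$. Here $v_0$ is a fixed Lipschitz function of
compact support, $\sigma_{v_0}=\sigma$, and $v_0(x)-\log|x|^2$ is constant on
$\Omega$.

The variable $\widetilde S$ is asymptotically normal with variance $\sigma^2$.
By Lemma \ref{thm:tilt}, $\widetilde\cL-\widetilde S\to0$ in $L^2$, and
$e^{\widetilde\cL}$ and $e^{\widetilde S}$ are bounded in $L^2$. Since
$\bE[e^\cL]=1$, it follows that $\bE[\cL]\to-\sigma^2/2$ and that
$e^\cL-e^{\widetilde S-\sigma^2/2}\to0$ in $L^1$. The pair $(N,\Xi_O)$ is
determined by $\Xi(\B_{\varepsilon R})$ and the configuration in the annulus.
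Raising $\Xi(\B_{\varepsilon R})$ by one turns it into $(N+e_j,\Xi_O)$.
As $\alpha_1\to1$, (\ref{eqn:shift}) gives, uniformly in $|F|\le1$,
\begin{equation}
\bE[F(N,\Xi_O)]=\bE[F(N+e_j,\Xi_O)\,e^{\widetilde S-\sigma^2/2}]+o(1).
\label{eqn:approxshift}
\end{equation}

Let $u:=v_0+\sum_kQ_{jk}h_k$. For a function $f$ which is harmonic in $\Omega$
and smooth up to the boundary, $-\int\nabla f\cdot\nabla h_k\,dx$ is the flux
of $\nabla f$ out of $\Lambda_k$. For $v_0$ this flux is $4\pi\delta_{jk}$.
So all fluxes of $u$ vanish, and $u$ has a single-valued conjugate in $\Omega$.
For the same reason $\sigma^2=\sigma_u^2+Q_{jj}$. With
$Z=\bra\Xi,u(\cdot/R)\ket$ we have $\widetilde S=\widetilde Z-(Q(N-Y))_j$.
Therefore
\begin{equation}
e^{\widetilde S-\sigma^2/2}
=\frac{q_Y(N+e_j)}{q_Y(N)}\,e^{\widetilde Z-\sigma_u^2/2}.
\label{eqn:factor}
\end{equation}

Fix $M\ge1$, and let $B:=\{n\in\Z^m:\max_k|n_k-Y_k|\le M\}$. By Lemma
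\ref{thm:indep} and Fourier inversion, $\bE[f(\widetilde Z)\mid\cG]$ converges
in $L^1$ to the corresponding normal expectation for every $f\in C_c^\infty(\R)$.
By (\ref{eqn:factor}), $e^{\widetilde Z}1_{\{N\in B\}}$ is bounded in $L^2$.
Truncating the exponential, we get
\[
1_{\{N\in B\}}\big(\bE[e^{\widetilde Z-\sigma_u^2/2}\mid\cG]-1\big)\to0
\quad\mbox{in $L^1$}.
\]
Write $p(n):=\bP[N=n\mid\Xi_O]$. Taking the supremum in
(\ref{eqn:approxshift}) over those $F$ which vanish for $n\notin B+e_j$, we
obtain
\begin{equation}
\bE\sum_{n\in B}\Big|p(n+e_j)-\frac{q_Y(n+e_j)}{q_Y(n)}\,p(n)\Big|\to0,
\qquad j=1,\dots,m.
\label{eqn:recursion}
\end{equation}
The box $B$ is connected in $\Z^m$ and has bounded cardinality. On it $q_Y$ is
bounded below, uniformly in $Y$. Let $\zeta$ be the value of $p/q_Y$ at a
lattice point nearest to $Y$. Iterating (\ref{eqn:recursion}) along lattice
paths gives $\bE\sum_{n\in B}|p(n)-\zeta q_Y(n)|\to0$. By (\ref{eqn:H1}) and
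Chebyshev's inequality, $\bE[p(\Z^m\setminus B)]\le C/M^2$, and the same bound
holds for $q_Y$. Comparing total masses, we see that the upper limit of the
expectation in (\ref{eqn:theta}) is at most $C/M^2$. Letting $M\to\infty$
proves (\ref{eqn:theta}).

Let $m=1$. The variable $N-Y$ is asymptotically normal with variance $\kappa$,
and its second moment tends to $\kappa$. So $(N-Y)^2$ is uniformly integrable.
With (\ref{eqn:theta}), this shows that the variances of $p$ and $q_Y$ differ
by $o(1)$ in $L^1$. The variance of $q_y$ is the periodic function
$\kappa+\kappa^2(\log\vartheta)''(y)$. Modulo $1$, we have $Y\equiv Y-N$, whose
limiting law has density $\vartheta$. Integration by parts gives
(\ref{eqn:thetavar}). \qed

\subsection{Proof of Theorem \ref{thm:rate}}

We use the notation of Section \ref{sec:annulus}. Since $\sigma^2=2\log(1+L/R)$,
the last expression in (\ref{eqn:rate}) is of order $e^{-\sigma^2/8}/\sigma$.

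\textit{Upper bounds.}
Let $G$ be the integer nearest to $Y_h$. If $|N-Y_h|<1/2$ then $G=N$, and
otherwise $|N-G|\le2|N-Y_h|$. By (\ref{eqn:SY}),
\[
\bP[N\ne G]\le\bE[(N-G)^2]\le4\sum_{Z=\pm S}
\bE\big[(\widetilde Z/\sigma^2)^2;\ \widetilde Z\ge\sigma^2/2\big].
\]
Under the probability proportional to $e^{Z/2}\bP$, the variable $Z$ falls in
any unit interval with probability at most $C/\sigma$. This follows from Lemma
\ref{thm:tilt} and the Berry--Esseen theorem for large $\sigma$, and it is
trivial for bounded $\sigma$. Split $[\sigma^2/2,\infty)$ into unit intervals.
By (\ref{eqn:mgf}) and $\sigma^2\ge\log4$, each term of the sum is at most
\[
\bE[e^{\widetilde Z/2}]\,\frac C\sigma\sum_{k\ge0}(1+k)^2e^{-\sigma^2/4-k/2}
\le\frac C\sigma e^{-\sigma^2/8}.
\]

\textit{Lower bounds.}
Let $G$ be any function of $\Xi_O$, and let $\ell(t)=t^2$ or
$\ell(t)=1_{\{t\ne0\}}$. In both cases $\ell(t)+\ell(t+1)\ge1/2$.
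By (\ref{eqn:shift}),
\[
2\bE[\ell(N-G)]\ge\bE[\ell(N-G)]+\alpha_1\bE[\ell(N+1-G)e^\cL]
\ge\frac{\alpha_1}2\bE[\min\{1,e^\cL\}].
\]
Here $\alpha_1\ge1-e^{-R_0^2}$. Let $\bE^*$ denote expectation under the
probability $\bP^*$ proportional to $e^{\cL/2}\bP$. Then
\[
\bE[\min\{1,e^\cL\}]=\bE[e^{\cL/2}]\,\bE^*[e^{-|\cL|/2}].
\]
Since $\bE[e^\cL]=1$, (\ref{eqn:mgf}) gives $\bE[\cL]=-\sigma^2/2+\mathrm O(1)$,
and hence $\bE[e^{\cL/2}]\ge ce^{-\sigma^2/8}$. By Lemma \ref{thm:tilt}, under
$\bP^*$ the variable $\cL$ has mean $\mathrm O(1)$ and variance
$\sigma^2+\mathrm O(1)$. For large $\sigma$, the Berry--Esseen theorem yields
\[
\bP^*[|\cL|\le1]\ge c/\sigma-C/\sigma^3\ge c/(2\sigma).
\]
For bounded $\sigma$, Jensen's inequality gives
$\bE^*[e^{-|\cL|/2}]\ge e^{-\bE^*|\cL|/2}\ge c$. This proves (\ref{eqn:rate}).

\textit{General windows.}
After a translation, $\B_r\subset\Lambda\subset\B_{r'}$ with $0<r<r'$.
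Let $L\ge2r'$. The set $O_L(\Lambda)$ contains $\B_L\setminus\Lambda$. A
predictor of $\Xi(\B_{r'})$ from $\B_L\setminus\B_{r'}$ becomes a predictor of
$\Xi(\Lambda)$, with the same error, when we subtract the observed number
$\Xi(\B_{r'}\setminus\Lambda)$. Likewise, a predictor of $\Xi(\Lambda)$ from
$O_L(\Lambda)$ gives a predictor of $\Xi(\B_r)$ from $\B_{L+r'}\setminus\B_r$.
Thus
\[
V(\B_r,L+r'-r)\le V(\Lambda,L)\le V(\B_{r'},L-r'),
\]
and the same holds for $\err$. Now (\ref{eqn:rate2}) follows from
(\ref{eqn:rate}). \qed

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Slater Determinants and Proof of Lemma \ref{thm:indep}}\label{sec:app}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The argument is an operator form of the method of Ward identities
\cite{AHM15}. We use an operator which moves a point only within a component
of the unobserved region.

Extend the harmonic conjugate of $u$ from $\Omega$ to a real Lipschitz function
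$u^*$ of compact support. Put $u_R:=u(\cdot/R)$ and
$\phi:=u_R+\ri u^*(\cdot/R)$. Then $\phi$ is holomorphic in $O$ and has
Lipschitz constant at most $C/R$. Let $A_0,\dots,A_m$ be the components of
$\C\setminus O$. Define the Hilbert--Schmidt operators
\[
\sH:=(1-P)\phi P,\qquad W:=\sH-\sH^*,\qquad W_0:=\sum_{j=0}^m1_{A_j}W1_{A_j}.
\]
Both $W$ and $W_0$ are skew-adjoint.

\medskip\noindent
\textit{Step 1. We have $\|W-W_0\|_2\to0$.}
From $\sH(x,y)=\int K(x,z)(\phi(x)-\phi(z))K(z,y)\,dz$ we get
\begin{equation}
|W(x,y)|\le CR^{-1}e^{-|x-y|^2/8}.
\label{eqn:W}
\end{equation}
Distinct components are at distance at least $cR$, and all but one have area
$\mathrm O(R^2)$. So $\|1_{A_j}W1_{A_k}\|_2\to0$ for $j\ne k$. It remains to
bound $\|1_OW\|_2=\|W1_O\|_2$.

For $x\in O$, let $r(x):=\dist(x,\partial O)$ and
$p_x(z):=\phi(x)+\phi'(x)(z-x)$. Cauchy's estimate and the Lipschitz bound give
\[
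|\phi(z)-p_x(z)|\le CR^{-1}|z-x|\min\{1,|z-x|/r(x)\},\quad z\in\C.
\]
By the reproducing property, the kernel of $\sH$ does not change when $\phi$ is
replaced by $\phi-p_x$. So $\sH(x,\cdot)$ and $\sH(\cdot,x)$ both have $L^2$
norm at most that of $(\phi-p_x)k_x$. Hence
\[
\|1_OW\|_2^2\le CR^{-2}\int_O\min\{1,r(x)^{-2}\}\,dx\le C/R.
\]

\medskip\noindent
\textit{Step 2. An approximate Ward identity.}
Let $\Psi$ be the normalized Slater determinant of
$\varphi_1,\dots,\varphi_n$, and let $P^{(n)}$ be the projection onto their
span. Then $|\Psi|^2$ is the density of the $n$-point DPP with kernel
$P^{(n)}$. Denote its expectation by $\bE_n$. For a bounded operator $B$ on
$L^2(\C)$, let $\widehat B$ be the sum of the $n$ copies of $B$ acting on the
individual variables. Expanding the determinant, we have
\[
\widehat B\Psi=\Tr(P^{(n)}B)\Psi+\Psi_B,\qquad
\|\Psi_B\|_{L^2}=\|(1-P^{(n)})BP^{(n)}\|_2,
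\]
where $\Psi_B$ is linear in $B$.

Let $F$ be a complex function of $(N,\Xi_O)$ with $|F|\le1$, and put
$\Phi:=Fe^{\ri sZ}$. Moving a point within some $A_j$ does not change $F$.
So $\widehat W_0$ commutes with multiplication by $F$, and
\begin{equation}
\Phi\widehat W_0-\widehat W_0\Phi=\Phi\widehat B_s,\qquad
B_s:=W_0-e^{-\ri su_R}W_0e^{\ri su_R}.
\label{eqn:comm}
\end{equation}
Take the expectation of (\ref{eqn:comm}) in the state $\Psi$. Since $W_0$ is
skew-adjoint, the left side gives $2\int\Phi\,\Re(\overline\Psi\Psi_{W_0})$.
On the other hand, $\Re(\overline\Psi\Psi_\phi)=(Z-\bE_n[Z])|\Psi|^2$.
Therefore
\[
\big|2\bE_n[\Phi(Z-\bE_n[Z])]-\Tr(P^{(n)}B_s)\,\bE_n[\Phi]\big|
\le2\|(1-P^{(n)})(\phi-W_0)P^{(n)}\|_2+\|B_s\|_2.
\]

By (\ref{eqn:W}), $|B_s(x,y)|\le C|s|R^{-2}|x-y|e^{-|x-y|^2/8}$, and this
kernel vanishes unless $x$ or $y$ lies in the support of $u_R$. So it is
integrable, and $\|B_s\|_2\le C|s|/R$.

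Let $n\to\infty$ with $R$ fixed. On every disk the $n$-point DPP converges to
$\Xi$ in total variation. Indeed, the two restrictions can be coupled so that
they agree unless some mode $\varphi_k$ with $k>n$ is selected in the Bernoulli
representation of \cite{HKPV06}. The numbers of points in the disk have bounded
second moments. Also, $P^{(n)}\to P$ strongly, its kernel converges to $K$
boundedly and pointwise, and $(\phi-W_0)P$ is Hilbert--Schmidt. Finally,
$(1-P)(\phi-W_0)P=(1-P)(W-W_0)P$. We obtain
\begin{equation}
\big|2\bE[\Phi\widetilde Z]-\tau_s\bE[\Phi]\big|\le2\|W-W_0\|_2+C|s|/R,
\qquad\tau_s:=\iint K(y,x)B_s(x,y).
\label{eqn:ward}
\end{equation}

\medskip\noindent
\textit{Step 3. Conclusion.}
Expand $1-e^{-\ri s(u_R(x)-u_R(y))}$ to first order. By (\ref{eqn:W}), the
remainder contributes $\mathrm O(s^2/R)$ to $\tau_s$. The norm $\|[P,u_R]\|_2$
is bounded by (\ref{eqn:H1}), so Step 1 allows us to replace $W_0$ by $W$.
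Thus
\[
\tau_s=\ri s\,\Tr(W[P,u_R])+o(1).
\]
Since $[P,u_R]=Pu_R(1-P)-(1-P)u_RP$ and $\Re\phi=u_R$,
\[
\Tr(W[P,u_R])=2\,\Re\Tr\big(Pu_R(1-P)\phi P\big)
=2\,\Re\cov[Z,\bra\Xi,\phi\ket]=2\var[Z].
\]
This tends to $2\sigma_u^2$. By (\ref{eqn:ward}), the function
$f(s):=\bE[Fe^{\ri s\widetilde Z}]$ therefore satisfies
\[
f'(s)=-s\sigma_u^2f(s)+o(1),
\]
uniformly in $F$ and in bounded $s$. Hence
$f(s)=e^{-s^2\sigma_u^2/2}\bE[F]+o(1)$. Taking the supremum over $F$ proves the
lemma. \qed

\end{document}
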